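\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Exact realization of bistochastic matrices by block unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $d\times d$ bistochastic matrix is $s$-unistochastic if its entries are the normalized squared Frobenius norms of the $s\times s$ blocks of a unitary matrix. Nechita, Ouyang and Szczepanek proved that the union of these sets over $s$ is dense in the Birkhoff polytope. We determine the union itself. A bistochastic matrix whose non-zero entries are at least $(d-2)/s$ is $s$-unistochastic if and only if an explicit integrality condition holds, and the constant $d-2$ is optimal for every $d\geq3$. For $d=3$ we describe the $s$-unistochastic matrices completely, for every $s$. For $d\geq3$ we show that the worst entrywise error of approximation at level $s$ lies between $1/(16s)$ and $1/s$. Finally, for fixed $d\geq3$, the part of the polytope missed by level $s$ has volume of exact order $s^{-(2d-3)}$.
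\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A real $d\times d$ matrix is \emph{bistochastic} if its entries are non-negative and each of its lines (rows and columns) has sum one. Such matrices form the \emph{Birkhoff polytope} $\mathsf B_d$, the convex hull of the permutation matrices. Those which occur as tables of quantum transition probabilities, $B_{ij}=|U_{ij}|^2$ with $U$ in the unitary group $\mathcal U(d)$, form the set $\mathsf U_d$ of \emph{unistochastic} matrices. For $d\geq3$ this is a proper, non-convex subset of $\mathsf B_d$. For $d=3$ it is cut out by triangle inequalities, known as the \emph{bracelet conditions} \cite{AP}.

Coupling the system to a maximally mixed environment of dimension $s$ leads to a larger set. We cut $U\in\mathcal U(ds)$ into blocks $U_{ij}$ of size $s\times s$ and put
$$\mathsf U_{d,s}:=\Big\{\big(\tfrac1s\|U_{ij}\|_F^2\big)_{i,j=1}^d \,:\, U\in\mathcal U(ds)\Big\}\subseteq\mathsf B_d .$$
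Its elements are called \emph{$s$-unistochastic}. Restricting to real $U$ gives the subset $\mathsf O_{d,s}$. The sets $\mathsf U_{d,s}$ appear in the work of Shahbeigi, Amaro-Alcal\'a, Pucha{\l}a and \.Zyczkowski \cite{SAPZ}. They were studied systematically by Nechita, Ouyang and Szczepanek, whose main result \cite[Theorem 2.8]{NOS} is
\begin{equation}\label{eq:NOS}
\overline{\bigcup_{s\geq1}\mathsf U_{d,s}}=\mathsf B_d .
\end{equation}
For $d\geq3$ the closure is needed: on certain edges of $\mathsf B_d$, level $s$ contains only the points with denominator $s$ \cite[Proposition 3.13]{NOS}. The proof of \eqref{eq:NOS} realizes rational matrices, and it leaves open which other matrices are ever reached.

\smallskip

Our main result, Theorem \ref{thm:main}, answers this question. Call an integer weighting $w$ of the non-zero positions of $B$ \emph{flat} if $w_{ij}+w_{kl}=w_{il}+w_{kj}$ whenever all four positions are non-zero in $B$. We prove that
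$$\bigcup_{s\geq1}\mathsf U_{d,s}=\Big\{B\in\mathsf B_d \,:\, \sum_{i,j}w_{ij}B_{ij}\in\mathbb Q\ \text{ for every flat } w\Big\}.$$
The theorem also identifies the levels. If all non-zero entries of $B\in\mathsf B_d$ are at least $(d-2)/s$, then
$$B\in\mathsf U_{d,s}\iff s\sum_{i,j}w_{ij}B_{ij}\in\mathbb Z\ \text{ for every flat } w,$$
and for every $d\geq3$ this fails if $d-2$ is replaced by a smaller number. Moreover, every point in the interior of $\mathsf B_d$ belongs to all sufficiently high levels: it is enough that all its entries be at least $1/s$.

We next treat matrices with arbitrarily small entries. The tool is an inequality, Proposition \ref{prop:ineq}, which has the form of a bracelet condition but involves a fractional part. For $d=3$ it is also sufficient, when imposed for all orderings of the columns. Theorem \ref{thm:three} states that $\mathsf U_{3,s}$ is the polytope $\mathsf B_3$ with $6s$ explicit regions removed, and that
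$$\mathsf U_{3,s}=\tfrac1s\big(\underbrace{\mathsf U_3+\dots+\mathsf U_3}_{s\text{ terms}}\big)\qquad\text{for every } s\geq1 .$$
This extends the criterion of \cite{AP} to all levels. It determines, in particular, the circulant slice investigated in \cite{SAPZ,NOS}. For $d\geq4$ we do not obtain a complete description of the individual levels.

We also find the speed of convergence in \eqref{eq:NOS}, in two senses. For all $d\geq3$ and $s\geq1$, Theorems \ref{thm:distance} and \ref{thm:volume} give
$$\frac1{16s}<\max_{B\in\mathsf B_d}\,\min_{B'\in\mathsf U_{d,s}}\,\max_{i,j}|B_{ij}-B'_{ij}|<\frac1s,
\qquad
\frac{c_d}{s^{2d-3}}\leq\frac{\operatorname{vol}(\mathsf B_d\setminus\mathsf U_{d,s})}{\operatorname{vol}(\mathsf B_d)}\leq\frac{C_d}{s^{2d-3}},$$
with positive constants $c_d,C_d$ depending only on $d$. For $d=3$ the volume ratio equals $(1-8\pi^2/105)\,s^{-3}$. The case $s=1$ of this formula, which we use, is due to Dunkl and \.Zyczkowski \cite{DZ}.

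\smallskip

Several ingredients have antecedents. The direct sum construction comes from \cite{NOS}. Our integrality obstruction adapts to arbitrary zero patterns Kitaev's flow of a unitary matrix \cite{Kit}, and its expression as a winding number in the index theory of quantum walks \cite{GNVW}. Its simplest instance, that of an entry lying in no $4$-cycle of the support, also follows from \cite[Lemma 2.10]{Sch}. For the converse we use Horn's theorem \cite{Horn}. Scharlau and M\"uller \cite{SM} used the same theorem to implement a transition between two given states exactly with a finite environment, whereas here the whole transition matrix is prescribed. Finally, the proof of Proposition \ref{prop:ineq} leads to projections satisfying one linear relation among their commutators. Algebras of this kind were studied by Kocherova and Zhdanovskiy \cite{KZ}; we prove directly the fact that we need.

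\smallskip

Section \ref{sec:union} contains the description of the union. In Section \ref{sec:bracelet} we prove the fractional bracelet condition, and deduce the distance estimate and the description of $\mathsf U_{3,s}$. Section \ref{sec:ortho} compares the real and complex cases, and Section \ref{sec:random} deals with volumes.

\section{The union of the generalized unistochastic sets}\label{sec:union}

Throughout, $d\geq2$ and $[d]:=\{1,\dots,d\}$. We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\{x\}\in[0,1)$ for the fractional part of $x\in\mathbb R$. For real matrices we put $\langle X,Y\rangle:=\sum_{i,j}X_{ij}Y_{ij}$. It will be useful to allow blocks of unequal sizes.

\begin{definition}
Divide the rows of a unitary matrix $U$ into $d$ groups, possibly empty, and do the same, independently, for its columns. Let $U_{ij}$ be the resulting blocks. The $d\times d$ matrix $(\|U_{ij}\|_F^2)_{i,j}$ is called a \emph{profile}. It is a \emph{real profile} if $U$ can be taken real.
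\end{definition}

The line sums of a profile are the sizes of the groups. Hence $B\in\mathsf B_d$ lies in $\mathsf U_{d,s}$ if and only if $sB$ is a profile, and in $\mathsf O_{d,s}$ if and only if $sB$ is a real profile. Taking direct sums, as in \cite[Proposition 2.6]{NOS}, shows that a sum of (real) profiles is a (real) profile. The matrix units are profiles of the $1\times1$ matrix $(1)$, so every non-negative integer matrix is a real profile. (The zero matrix corresponds to the empty unitary.)

A \emph{two-row matrix} is a matrix $(e_i-e_k)x^{\mathsf T}$, where $i\neq k$, $x\in\mathbb R^d$ and $\sum_jx_j=0$. When $x=e_j-e_l$ with $j\neq l$, we call it a \emph{rectangle}. For $G\subseteq[d]^2$, let $\mathbb R^G$ and $\mathbb Z^G$ be the sets of real and of integer matrices supported in $G$, and let $\mathcal R(G)$ be the real span of the rectangles supported in $G$. By grouping rectangles, every element of $\mathcal R(G)$ can be written as a sum of two-row matrices supported in $G$, one for each pair of rows.

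\begin{definition}
The elements of $\Lambda(G):=\mathbb Z^G\cap\mathcal R(G)^\perp$ are the \emph{flat weights} on $G$. The \emph{period} $q(B)$ of $B\in\mathsf B_d$ is the least positive integer $q$ such that
$$q\,\langle w,B\rangle\in\mathbb Z\qquad\text{for all } w\in\Lambda(\supp B).$$
If there is no such integer, we put $q(B)=\infty$.
\end{definition}

Since $\Lambda(\supp B)$ is finitely generated, $q(B)$ is finite exactly when all the numbers $\langle w,B\rangle$ are rational. In that case the integers with the displayed property are the multiples of $q(B)$.

\begin{example}\label{ex:face}
Let $d\geq3$ and consider the set of $2d-3$ positions
$$S_0:=\{(2,1)\}\cup\{(1,j),\,(j,2) \,:\, 3\leq j\leq d\}.$$
For $0<\lambda<1$, it is the zero set of the bistochastic matrix $B^{(\lambda)}$ whose other entries are
$$B_{12}=\lambda,\quad B_{11}=B_{22}=1-\lambda,\quad B_{2j}=B_{j1}=\frac{\lambda}{d-2},\quad B_{ij}=\frac{d-2-\lambda}{(d-2)^2}\qquad(i,j\geq3).$$
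Every rectangle through $(1,2)$ meets $S_0$, so $e_1e_2^{\mathsf T}$ is a flat weight on the support. Thus $q(B^{(\lambda)})=\infty$ for irrational $\lambda$.
\end{example}

The next proposition shows that flat weights obstruct realizability.

\begin{proposition}\label{prop:index}
If $M$ is a profile supported in $G$ and $w\in\Lambda(G)$, then $\langle w,M\rangle\in\mathbb Z$.
\end{proposition}

\begin{proof}
Let $M$ be the profile of $U$, and define $U(\theta)$ by $U(\theta)_{ij}:=e^{\mathrm i\theta w_{ij}}U_{ij}$. The $(i,k)$ block of $U(\theta)U(\theta)^*$ is
$$\sum_j e^{\mathrm i\theta(w_{ij}-w_{kj})}U_{ij}U_{kj}^* .$$
Only indices $j$ with $(i,j),(k,j)\in G$ contribute, and by flatness $w_{ij}-w_{kj}$ takes the same value for all of them. The block is therefore zero for $i\neq k$ and the identity for $i=k$. So $U(\theta)$ is unitary, and Jacobi's formula gives
$$\frac{\mathrm d}{\mathrm d\theta}\det U(\theta)=\Tr\big(U(\theta)^*U'(\theta)\big)\det U(\theta)=\mathrm i\langle w,M\rangle\det U(\theta).$$
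Hence $\det U(\theta)=e^{\mathrm i\theta\langle w,M\rangle}\det U$. Since $U(2\pi)=U$, the claim follows.
\end{proof}

The converse direction rests on the following construction.

\begin{proposition}\label{prop:build}
Let $M$ be a matrix with non-negative entries, and suppose that
$$M=N+X^{(1)}+\dots+X^{(m)},$$
where $N$ is an integer matrix and the $X^{(r)}$ are two-row matrices. Let $n_{ij}$ be the number of indices $r$ with $X^{(r)}_{ij}\neq0$. If $M_{ij}\geq n_{ij}-1$ for all $i,j$, then $M$ is a real profile.
\end{proposition}

\begin{proof}
We first show that the entrywise fractional part $Y$ of a two-row matrix $(e_i-e_k)x^{\mathsf T}$ is a real profile. Let $J:=\{j:x_j\notin\mathbb Z\}$ and $t_j:=\{x_j\}$. Then $Y_{ij}=t_j$ and $Y_{kj}=1-t_j$ for $j\in J$, and all other entries of $Y$ vanish. The sum $p:=\sum_{j\in J}t_j$ is an integer, so $(t_j)_{j\in J}$ is majorized by the vector with $p$ ones and $|J|-p$ zeros.

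Horn's theorem \cite{Horn} states that a vector majorized by $\lambda$ is the diagonal of a real symmetric matrix with spectrum $\lambda$. Thus there is a real orthogonal matrix $O$, with columns indexed by $J$, such that $O^{\mathsf T}(I_p\oplus0)O$ has diagonal $(t_j)$. Put the first $p$ rows of $O$ in group $i$, its other rows in group $k$, and its column $j$ in group $j$. The resulting profile is $Y$.

Now let $Y^{(r)}$ be the entrywise fractional part of $X^{(r)}$. The matrix $N':=M-\sum_rY^{(r)}$ has integer entries. If $n_{ij}=0$, then $N'_{ij}=M_{ij}\geq0$. Otherwise $N'_{ij}>M_{ij}-n_{ij}\geq-1$, so again $N'_{ij}\geq0$. Hence $M=N'+\sum_rY^{(r)}$ is a sum of real profiles.
\end{proof}

\begin{corollary}\label{cor:interior}
If all entries of $B\in\mathsf B_d$ are at least $1/s$, then $B\in\mathsf O_{d,s}$.
\end{corollary}

\begin{proof}
Let $x_i^{\mathsf T}$ be the sum of the first $i$ rows of $sB-sI_d$. Then $sB=sI_d+\sum_{i<d}(e_i-e_{i+1})x_i^{\mathsf T}$, and Proposition \ref{prop:build} applies with $n_{ij}\leq2$.
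\end{proof}

Combining the two propositions gives our main result.

\begin{theorem}\label{thm:main}
Let $d\geq2$, $s\geq1$ and $B\in\mathsf B_d$.
\begin{enumerate}
\item If $B\in\mathsf U_{d,s}$, then $q(B)$ is finite and divides $s$.
\item If $q(B)$ is finite and divides $s$, and all non-zero entries of $B$ are at least $(d-2)/s$, then $B\in\mathsf O_{d,s}\subseteq\mathsf U_{d,s}$.
\end{enumerate}
Consequently,
$$\bigcup_{s\geq1}\mathsf U_{d,s}=\big\{B\in\mathsf B_d \,:\, \langle w,B\rangle\in\mathbb Q\ \text{ for all } w\in\Lambda(\supp B)\big\}.$$
\end{theorem}

\begin{proof}
Part (1) is Proposition \ref{prop:index} applied to $sB$.

For (2), let $G:=\supp B$. The group $\Lambda(G)$ consists of the integer points of the rational subspace $\mathbb R^G\cap\mathcal R(G)^\perp$. It therefore spans this subspace. It is also a direct summand of $\mathbb Z^G$, because the quotient is finitely generated and torsion-free. By assumption, $w\mapsto\langle w,sB\rangle$ is a homomorphism from $\Lambda(G)$ to $\mathbb Z$. Extending it to $\mathbb Z^G$, we find $N\in\mathbb Z^G$ with $\langle w,sB-N\rangle=0$ for all $w\in\Lambda(G)$. This means that $sB-N\in\mathcal R(G)$.

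Write $sB-N$ as a sum of two-row matrices supported in $G$, one for each pair of rows. Each row belongs to $d-1$ pairs, so $n_{ij}\leq d-1$ on $G$, while $n_{ij}=0$ outside $G$. Proposition \ref{prop:build} shows that $sB$ is a real profile.

The last statement follows by taking for $s$ a large multiple of $q(B)$.
\end{proof}

We close the section by showing that the constant $d-2$ cannot be lowered. The example uses the rank argument of \cite[Proposition 3.10]{NOS}.

\begin{example}\label{ex:sharp}
Let $d\geq3$ and $s:=d(d-1)-1$. For small $\epsilon>0$, define $B\in\mathsf B_d$ by
$$sB=sI_d-(d-1+\epsilon)\sum_{k=2}^d(e_1-e_k)(e_1-e_k)^{\mathsf T}.$$
The non-zero entries of $sB$ are $d-2-(d-1)\epsilon$, $\ d-1+\epsilon$ and $d(d-2)-\epsilon$. The smallest of them tends to $d-2$ as $\epsilon\to0$. Also $B-I_d\in\mathcal R(\supp B)$, so $q(B)=1$.

Suppose that $sB$ is the profile of $U$. Distinct rows $k,l\geq2$ of $B$ overlap only in the first column, so $U_{k1}U_{l1}^*=0$. The ranges of $U_{21}^*,\dots,U_{d1}^*$ are thus mutually orthogonal in $\mathbb C^s$. Each of these blocks is a contraction with squared Frobenius norm greater than $d-1$, so it has rank at least $d$. This gives $d(d-1)\leq s$, which is false. Hence $B\notin\mathsf U_{d,s}$.
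\end{example}

\section{Fractional bracelet conditions}\label{sec:bracelet}

We begin with the classical criterion in dimension three \cite{AP}. A matrix $B\in\mathsf B_3$ is unistochastic if and only if the square roots of the numbers $p_j:=B_{1j}B_{2j}$ satisfy the triangle inequalities, that is,
\begin{equation}\label{eq:triangle}
(p_2-p_1-p_3)^2\leq4p_1p_3 .
\end{equation}
Indeed, this is the condition for the existence of two orthonormal rows with the prescribed moduli, and the moduli in the third row are then forced. Any other pair of rows may be used instead.

A \emph{labelling} is a way of naming the six $3\times3$ permutation matrices $E_1,E_2,E_3,T_1,T_2,T_3$ so that the $E_i$ have one parity and the $T_j$ have the other. We always have $\sum_iE_i=\sum_jT_j$. Given a labelling and numbers $f,g,a,b,c\geq0$ with sum one, put
$$H(f,g;a,b,c):=gE_1+fE_2+aT_1+bT_2+cT_3 .$$
This notation will always imply these restrictions on the five parameters. The \emph{standard labelling} is the one for which
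\begin{equation}\label{eq:standard}
H(f,g;a,b,c)=\begin{bmatrix}g+c&f+b&a\\ b&g+a&f+c\\ f+a&c&g+b\end{bmatrix}.
\end{equation}
Every labelling arises from the standard one by permuting columns, renumbering the $T_j$, and possibly exchanging $E_1$ and $E_2$. Finally, we set
$$\psi(a,b,c):=ab+bc+ca+2\sqrt{abc}.$$

\begin{lemma}\label{lem:classical}
In any labelling, $H(f,g;a,b,c)$ is unistochastic if and only if
$$|fg-ab-bc-ca|\leq2\sqrt{abc}.$$
In particular, it is unistochastic if $fg=\psi(a,b,c)$, and it is not if $fg>\psi(a,b,c)$.
\end{lemma}

\begin{proof}
By symmetry we may use \eqref{eq:standard}. Then $p_2-p_1-p_3=fg+ab-bc-ca$ and $p_1p_3=ab(g+c)(f+c)$. Expanding gives
$$(p_2-p_1-p_3)^2-4p_1p_3=(fg-ab-bc-ca)^2-4abc\,(f+g+a+b+c),$$
and we conclude by \eqref{eq:triangle}.
\end{proof}

\subsection{A necessary condition at every level}

We shall show that the inequality $fg\leq\psi(a,b,c)$ remains true for blocks of any size, provided that $f$ is read modulo one. The proof compares an extremal counterexample with a $3\times3$ unitary matrix having the same Lagrange multipliers.

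A \emph{resolution} is a triple of orthogonal projections on $\mathbb C^n$ with sum $I_n$. The $3\times3$ profiles are exactly the matrices $(\Tr P_iQ_j)_{i,j}$, where $P$ and $Q$ are resolutions. Here $P_i$ projects onto the coordinates in the $i$-th group of rows, and $Q_j$ onto the span of the $j$-th group of columns. For a real $3\times3$ matrix $W$, we call the pair $(P,Q)$ \emph{$W$-critical} if
\begin{equation}\label{eq:critical}
\sum_{i,j}W_{ij}\,(P_iQ_j-Q_jP_i)=0 .
\end{equation}
Suppose that a real function of $3\times3$ matrices is smooth near $X=(\Tr P_iQ_j)_{i,j}$, with gradient $W$ at $X$. If $X$ is a local maximum among the profiles with the same line sums, then $(P,Q)$ is $W$-critical. To see this, replace $Q_j$ by $e^{hA}Q_je^{-hA}$, with $A$ skew-Hermitian, and differentiate at $h=0$. We find that the left-hand side of \eqref{eq:critical}, which is skew-Hermitian, is orthogonal to every such $A$.

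\begin{lemma}\label{lem:rigid}
Suppose that the difference of any two distinct rows of $W$ has three distinct entries. Then there are real numbers $\theta_{ij}$, depending only on $W$, such that for every $n$ and every $W$-critical pair on $\mathbb C^n$, the spectrum of $P_iQ_jP_i$ is contained in $\{0,1,\theta_{ij}\}$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $i=1$. For $v\in\mathbb R^3$ put $[v]_{ik}:=P_i\big(\sum_jv_jQ_j\big)P_k$. With vectors multiplied entrywise, we have
$$[uv]_{ik}=\sum_m[u]_{im}[v]_{mk},\qquad[\mathbf 1]_{ik}=\delta_{ik}P_i .$$
Let $W_1,W_2,W_3$ be the rows of $W$, and put $x:=W_1-W_2$, $y:=W_2-W_3$ and $z:=W_1-W_3$. Multiplying \eqref{eq:critical} by $P_i$ on the left and by $P_k$ on the right, for $i\neq k$, gives
$$[x]_{12}=[x]_{21}=0,\qquad[y]_{23}=[y]_{32}=0,\qquad[z]_{13}=[z]_{31}=0 .$$

For $k=2,3$, let $R_k$ be the sum of the ranges of the operators $[v]_{1k}$, $v\in\mathbb R^3$. By hypothesis, both $\mathbf 1,x,x^2$ and $\mathbf 1,z,z^2$ are bases of $\mathbb R^3$. Hence
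$$R_2=\ran[x^2]_{12}=\ran\big([x]_{13}[x]_{32}\big)\subseteq R_3,\qquad
R_3=\ran[z^2]_{13}=\ran\big([z]_{12}[z]_{23}\big)\subseteq R_2 .$$
Write $R:=R_2=R_3$ and $A_j:=P_1Q_jP_1=[e_j]_{11}$. The operator
$$A_j-A_j^2=[e_j]_{12}[e_j]_{21}+[e_j]_{13}[e_j]_{31}$$
has range in $R$. So every eigenvector of $A_j$ with eigenvalue outside $\{0,1\}$ lies in $R$. It remains to show that $A_j$ acts on $R$ as a scalar determined by $W$.

If $\mathbf 1,x,y$ are linearly dependent, then $x$ is a combination of $\mathbf 1$ and $y$. Thus $[x]_{32}=0$ and $R=\{0\}$, and any $\theta_{1j}$ will do.

Otherwise, $\mathbf 1$ together with any two of $x,y,z$ is a basis, and $R=\ran[y]_{12}=\ran[y]_{13}$. Let $\kappa$ be the coefficient of $y$ when $xy$ is expanded in the basis $\mathbf 1,x,y$. Let $\kappa'$ be the coefficient of $y$ when $zy$ is expanded in the basis $\mathbf 1,z,y$. Then
$$[x]_{11}[y]_{12}=[xy]_{12}=\kappa[y]_{12},\qquad[z]_{11}[y]_{13}=[zy]_{13}=\kappa'[y]_{13}.$$
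So $[\mathbf 1]_{11}$, $[x]_{11}$ and $[z]_{11}$ act on $R$ as the scalars $1$, $\kappa$ and $\kappa'$. Expanding $e_j$ in the basis $\mathbf 1,x,z$ completes the proof.
\end{proof}

\begin{proposition}[Fractional bracelet condition]\label{prop:ineq}
Let $d\geq3$ and let $M$ be a $d\times d$ profile. Put
$$a:=\sum_{j\geq3}M_{1j},\quad b:=M_{21},\quad c:=\sum_{i\geq3}M_{i2},\quad f:=\{M_{12}-M_{21}\},\quad g:=1-f-a-b-c .$$
Then $fg\leq\psi(a,b,c)$.
\end{proposition}

\begin{proof}
Merging the groups $3,\dots,d$ of rows, and likewise of columns, we may assume that $d=3$. Suppose that $fg>\psi(a,b,c)$, so that $f,g>0$, and let $l:=\lfloor M_{12}-M_{21}\rfloor$.

\emph{Step 1: an extremal counterexample.} From now on the five letters denote the following functions of a real $3\times3$ matrix $X$ and a number $t\geq0$:
\begin{gather*}
a=X_{13}+2t,\qquad b=X_{21}+2t,\qquad c=X_{32}+2t,\\
f=X_{12}-X_{21}-l-3t,\qquad g=1-f-a-b-c .
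\end{gather*}
When $a,b,c\geq0$, put $\Phi_{l,t}(X):=fg-\psi(a,b,c)$.

Consider the pairs $(X,t)$ such that $X$ is a profile with the same line sums as $M$, and $t$, $f$, $g$, $\Phi_{l,t}(X)$ are all non-negative. They form a compact set, since these profiles are a continuous image of a unitary group and $6t\leq1$. The set contains $(M,t)$ for small $t>0$. Fix a pair $(X,t)$ in it with $t$ maximal.

At this pair $a,b,c>0$, and hence $f,g>0$ as well. If $\Phi_{l,t}$ were positive at $X$, or at a sufficiently close profile with the same line sums, we could increase $t$. Therefore $fg=\psi(a,b,c)$, and $X$ is a local maximum of $\Phi_{l,t}$ among these profiles. Write $X=(\Tr P_iQ_j)_{i,j}$. Then $(P,Q)$ is $W$-critical for the gradient
$$W=\begin{bmatrix}0&g-f&-f-\alpha\\ -g-\beta&0&0\\ 0&-f-\gamma&0\end{bmatrix},$$
where $\alpha,\beta,\gamma>0$ are the partial derivatives of $\psi$ at $(a,b,c)$. The row differences are
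$$(g+\beta,\ g-f,\ -f-\alpha),\qquad(-g-\beta,\ f+\gamma,\ 0),\qquad(0,\ g+\gamma,\ -f-\alpha).$$
Each of them has three distinct entries, so Lemma \ref{lem:rigid} applies.

\emph{Step 2: identification of three of the $\theta_{ij}$.} Let $H$ be the matrix \eqref{eq:standard} with these five positive parameters. By Lemma \ref{lem:classical} it is unistochastic, so $H=(\Tr P_i'Q_j')_{i,j}$ for two resolutions consisting of rank-one projections on $\mathbb C^3$. Every bistochastic matrix near $H$ has the form \eqref{eq:standard}, with positive parameters given by the formulas of Step 1 with $l$ and $t$ replaced by $0$. By Lemma \ref{lem:classical} again, $H$ is a local maximum of $\Phi_{0,0}$ on $\mathsf U_3$. The gradient at $H$ is the same matrix $W$, so $(P',Q')$ is $W$-critical.

The operator $P_i'Q_j'P_i'$ has the eigenvalue $H_{ij}$. Since $a,b,c\in(0,1)$, it follows that
$$\theta_{13}=a,\qquad\theta_{21}=b,\qquad\theta_{32}=c .$$

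\emph{Step 3: the contradiction.} The operator $P_1Q_3P_1$ has spectrum in $\{0,a,1\}$ and trace $X_{13}=a-2t<a$. Hence $X_{13}=0$, and in the same way $X_{21}=X_{32}=0$. By Proposition \ref{prop:index}, applied to the flat weight of Example \ref{ex:face}, $X_{12}$ is an integer. On the other hand, $a=b=c=2t$, so
$$X_{12}-l=f+3t>0,\qquad 1-(X_{12}-l)=g+3t>0 .$$
This is impossible.
\end{proof}

As a first application we find the rate of approximation in \eqref{eq:NOS}, with constants independent of the dimension. We write $\|X\|_{\max}:=\max_{i,j}|X_{ij}|$. The upper bound is a standard rounding argument, and the point of the theorem is the lower bound.

\begin{theorem}\label{thm:distance}
For all $d\geq3$ and $s\geq1$,
$$\frac1{16s}<\max_{B\in\mathsf B_d}\,\min_{B'\in\mathsf U_{d,s}}\|B-B'\|_{\max}<\frac1s .$$
\end{theorem}

\begin{proof}
Given $B$, consider the matrices $N$ with line sums $s$ and $\lfloor sB_{ij}\rfloor\leq N_{ij}\leq\lceil sB_{ij}\rceil$. They form a non-empty polytope. Its vertices are integer matrices, because the incidence matrix of a bipartite graph is totally unimodular \cite{HK}. Any vertex $N$ is thus a profile with $\|N-sB\|_{\max}<1$.

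For the lower bound, take the standard labelling and define $B\in\mathsf B_d$ by
$$sB=\big((s-\tfrac12)E_1+\tfrac12E_2\big)\oplus sI_{d-3}.$$
Suppose that a profile $M$ with line sums $s$ satisfies $\|M-sB\|_{\max}\leq\frac1{16}$. In the notation of Proposition \ref{prop:ineq},
\begin{gather*}
a=s-M_{11}-M_{12}\leq\tfrac18,\qquad b\leq\tfrac1{16},\qquad c=s-M_{12}-M_{22}\leq\tfrac18,\\
f=M_{12}-M_{21}\geq\tfrac38,\qquad g=1-2s+M_{11}+M_{12}+M_{22}\geq\tfrac5{16}.
\end{gather*}
Thus $fg\geq\frac{15}{128}>\frac{12}{128}=\psi(\frac18,\frac1{16},\frac18)\geq\psi(a,b,c)$, a contradiction.
\end{proof}

\subsection{Generalized unistochastic matrices of order three}

For $d=3$, Proposition \ref{prop:ineq} excludes the following regions.

\begin{definition}
A \emph{hole of level $s$} is a subset of $s\mathsf B_3$ of the form
$$kE_1+lE_2+\big\{H(f,g;a,b,c) \,:\, fg>\psi(a,b,c)\big\},$$
for some labelling and some integers $k,l\geq0$ with $k+l=s-1$.
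\end{definition}

By symmetry, the family of $s$ holes given by a labelling depends only on which matrix is named $E_3$. This gives a list of $6s$ holes, consisting of $s$ translates of each of the six holes of level one.

We shall use the following coordinates. By Birkhoff's theorem, each $M\in s\mathsf B_3$ can be written as
$$M=\sum_ix_iE_i+\sum_jy_jT_j$$
with $x,y\geq0$. Each position lies in exactly one $E_i$ and one $T_j$, and each pair $(E_i,T_j)$ shares exactly one position. So the entries of $M$ are the nine numbers $x_i+y_j$, and the real coordinates $(x,y)$ are unique up to the shifts $(x+t\mathbf 1,\,y-t\mathbf 1)$.

\begin{lemma}\label{lem:disjoint}
The $6s$ holes of level $s$ are pairwise disjoint.
\end{lemma}

\begin{proof}
For $v\in\mathbb R^3$, let $\pi(v)$ be the product of the two largest entries of $v-(\min v)\mathbf 1$. This number is invariant under shifts. A point of a hole has coordinates $x=(k+g,\,l+f,\,0)$ and $y=(a,b,c)$, with $0<f,g<1$, and
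$$\pi(x)\geq fg>ab+bc+ca\geq\pi(y).$$
So the point determines the parity of the $E_i$. It then determines $E_3$, which corresponds to the unique smallest entry of $x$. Finally, $k$ and $l$ are the integer parts of $x_1-x_3$ and $x_2-x_3$.
\end{proof}

\begin{proposition}\label{prop:sum}
If $M\in s\mathsf B_3$ lies in no hole of level $s$, then $M$ is a sum of $s$ unistochastic matrices.
\end{proposition}

\begin{proof}
We use induction on $s$.

\emph{The case $s=1$.} Choose a labelling in which $x_3=\min x$. Shifting $x_3$ to zero gives $M=H(f,g;a,b,c)$. The real coordinates of $M$ are then $x=(g+t,f+t,t)$ and $y=(a-t,b-t,c-t)$ with $t\in\mathbb R$, and
\begin{equation}\label{eq:quadratic}
x_1x_2x_3+y_1y_2y_3=t^2+(fg-ab-bc-ca)\,t+abc .
\end{equation}
Suppose that $M\notin\mathsf U_3$. By Lemma \ref{lem:classical} this quadratic has positive discriminant, so $M$ has coordinates with $x_1x_2x_3+y_1y_2y_3<0$. One of these six numbers is negative. Change the labelling so that $x_3=\min x<0$. Then \eqref{eq:quadratic}, written for the new labelling, is negative at some $t<0$. Hence
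$$fg-ab-bc-ca>|t|+abc/|t|\geq2\sqrt{abc},$$
and $M$ lies in a hole.

\emph{The case $s\geq2$, with all entries of $M$ less than one.} Here necessarily $s=2$. Put $\lambda:=1-M_{32}$ and $\mu:=1-M_{33}$, so that $\lambda,\mu>0$ and $\lambda+\mu=M_{31}<1$. For $u,v\in[0,1]$, both terms of
$$\begin{bmatrix}u(1-\lambda)&u\lambda&1-u\\(1-u)(1-\lambda)&(1-u)\lambda&u\\ \lambda&1-\lambda&0\end{bmatrix}
+\begin{bmatrix}v(1-\mu)&1-v&v\mu\\(1-v)(1-\mu)&v&(1-v)\mu\\ \mu&0&1-\mu\end{bmatrix}$$
are unistochastic, by \eqref{eq:triangle} applied to the first and third rows. The sum has the same third row and the same line sums as $M$. Put $z_j:=M_{1j}-M_{2j}$. The sum equals $M$ as soon as
$$z_2=\lambda(2u-1)-(2v-1),\qquad z_3=-(2u-1)+\mu(2v-1),$$
that is,
$$2u-1=-\frac{z_3+\mu z_2}{1-\lambda\mu},\qquad2v-1=-\frac{z_2+\lambda z_3}{1-\lambda\mu}.$$
The entries $M_{12},M_{22}$ are less than one and have sum $1+\lambda$, so $|z_2|\leq1-\lambda$. Likewise $|z_3|\leq1-\mu$. Both fractions therefore lie in $[-1,1]$, as required.

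\emph{The case $s\geq2$, with a largest entry of $M$ at least one.} Consider the two permutation matrices passing through this entry. They have opposite parities, so their convex combinations are unistochastic by Lemma \ref{lem:classical}. In non-negative coordinates their coefficients add up to at least one. Hence some convex combination $B$ of them satisfies $M-B\in(s-1)\mathsf B_3$.

If $M-B$ lies in no hole of level $s-1$, we conclude by induction. Otherwise, we use a labelling of that hole. After renumbering the $T_j$ and possibly exchanging $E_1$ and $E_2$, we have
\begin{equation}\label{eq:slide}
M=kE_1+lE_2+H(f,g;a,b,c)+\big(\tau E_i+(1-\tau)T_1\big),
\end{equation}
where $k+l=s-2$, $fg>\psi(a,b,c)$, $\tau\in[0,1]$ and $i\in\{1,3\}$. We now vary $\tau$ and the five parameters continuously, keeping \eqref{eq:slide} true, until $fg\leq\psi(a,b,c)$.

If $i=1$, replace $\tau$ by $\tau+h$ and the parameters by
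$$(f,\,g-h;\ a+h,\,b,\,c),\qquad0\leq h\leq\min(g,1-\tau).$$
If the endpoint is $h=g$, then the product of the first two parameters vanishes there. If it is $h=1-\tau$, then $M=(k+1)E_1+lE_2+H(f,g-h;a+h,b,c)$, and the desired inequality holds because $M$ lies in no hole.

If $i=3$, then $M$ has coordinates with $x=(k+g,\,l+f,\,\tau)$. Since $x_3+y_1$ is a largest entry of $M$, we have $\tau\geq g$. Using $E_3-T_1=T_2+T_3-E_1-E_2$, replace $\tau$ by $\tau-h$ and the parameters by
$$(f-h,\,g-h;\ a,\,b+h,\,c+h),\qquad0\leq h\leq\min(f,g).$$
At the endpoint the product of the first two parameters vanishes.

In both cases the parameters satisfy $fg=\psi(a,b,c)$ for some value of $h$. By Lemma \ref{lem:classical}, equation \eqref{eq:slide} then expresses $M$ as a sum of $k+l+2=s$ unistochastic matrices.
\end{proof}

\begin{theorem}\label{thm:three}
For $s\geq1$ and $B\in\mathsf B_3$, the following are equivalent:
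\begin{enumerate}
\item $B\in\mathsf U_{3,s}$;
\item each of the six matrices obtained by permuting the columns of $sB$ satisfies the inequality of Proposition \ref{prop:ineq};
\item $sB$ lies in none of the $6s$ holes of level $s$;
\item $B$ is the arithmetic mean of $s$ unistochastic matrices.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:ineq} gives (1)$\Rightarrow$(2). Suppose that $sB$ lies in a hole. After permuting columns we obtain a matrix $M=kE_1+lE_2+H(f,g;a,b,c)$ in the standard labelling, with $fg>\psi(a,b,c)$. Then $M_{13}=a$, $M_{21}=b$, $M_{32}=c$ and $\{M_{12}-M_{21}\}=f$, so (2) fails. This proves (2)$\Rightarrow$(3). Proposition \ref{prop:sum} gives (3)$\Rightarrow$(4), and (4)$\Rightarrow$(1) holds because sums of profiles are profiles.
\end{proof}

Consider, for instance, the triangle of circulant bistochastic matrices. At level one, three lens-shaped regions are missing, each lying between a side of the triangle and an arc of a hypocycloid. At level $s$, each of them is replaced by $s$ copies, scaled by $1/s$ and placed end to end along the same side. Nothing else is missing. For $s=2$ this is the set sampled numerically in \cite[Figure 1]{NOS}.

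In dimension three we also obtain the best constant in Corollary \ref{cor:interior} for the complex case.

\begin{corollary}
If all entries of $B\in\mathsf B_3$ are at least $1/(9s)$, then $B\in\mathsf U_{3,s}$. For every $s$, the constant $1/9$ is optimal.
\end{corollary}

\begin{proof}
At a point of a hole, the parameters $a,b,c$ are entries of the matrix. If they were all at least $\frac19$, we would have $f+g\leq\frac23$ and $fg\leq\frac19=\psi(\frac19,\frac19,\frac19)\leq\psi(a,b,c)$, a contradiction. Conversely, $a=b=c<\frac19$ and $f=g=(1-3a)/2$ give points of holes with smallest entry $a$.
\end{proof}

\section{Real versus complex realizations}\label{sec:ortho}

By Theorem \ref{thm:main}, the sets $\mathsf O_{d,s}$ and $\mathsf U_{d,s}$ can differ only at matrices having an entry in the open interval $(0,(d-2)/s)$. In dimension three we can say more. At level one the two sets are very different: the set $\mathsf O_3:=\mathsf O_{3,1}$ of \emph{orthostochastic} matrices is the boundary of $\mathsf U_3$ in the affine hull of $\mathsf B_3$ (see \cite{BEKTZ} and \cite[Section 3]{DZ}). This difference disappears at level two. For $d=3$, the strict inclusion mentioned in \cite[Section 4]{NOS} therefore holds only when $s=1$.

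\begin{proposition}
For every $s\geq2$, we have $\mathsf O_{3,s}=\mathsf U_{3,s}$.
\end{proposition}

\begin{proof}
We show that any sum $M=B+B'$ with $B,B'\in\mathsf U_3$ is a sum of two orthostochastic matrices. Applying this successively to consecutive pairs of terms in Theorem \ref{thm:three}(4) proves the claim.

Fix a non-zero matrix $C$ with zero line sums, and take the largest $h\geq0$ for which $B+hC$ and $B'-hC$ both lie in the compact set $\mathsf U_3$. One of them then lies on its boundary. We may thus assume that $B\in\mathsf O_3$.

The row sums of $M$ equal two, so $M$ has an entry smaller than one. Let $P$ be a permutation matrix passing through that entry. The set $\mathsf O_3$ is a continuous image of $\mathrm{SO}(3)$, so it contains a path $B(t)$ from $B$ to $P$. The path $M-B(t)$ starts in $\mathsf U_3$ and ends at a matrix with a negative entry. It therefore meets the boundary of $\mathsf U_3$, and at that point both $B(t)$ and $M-B(t)$ are orthostochastic.
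\end{proof}

\section{Random bistochastic matrices}\label{sec:random}

Let $d\geq3$, and let $\mathbb P$ be the normalized Lebesgue measure on $\mathsf B_d$. We estimate the probability that a random matrix is not $s$-unistochastic. The key point is that an obstruction requires at least $2d-3$ small entries, which is the number of zeros in Example \ref{ex:face}. We regard subsets of $[d]^2$ as bipartite graphs whose $2d$ vertices are the rows and the columns.

\begin{lemma}\label{lem:graph}
Suppose that $S\subseteq[d]^2$ contains no entire line, and let $G$ be its complement.
\begin{enumerate}
\item If $|S|\leq2d-3$, then each position of $S$ lies in a rectangle whose other three positions are in $G$. In particular, $G$ is connected.
\item If $|S|\leq2d-4$, then every matrix in $\mathbb R^G$ with zero line sums belongs to $\mathcal R(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $(i,j)\in S$. Suppose that $G$ has $m\geq1$ positions $(i,l)$ in row $i$ and $n\geq1$ positions $(k,j)$ in column $j$. If there is no rectangle as required, then all the $mn$ corresponding positions $(k,l)$ belong to $S$. Hence
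$$|S|\geq1+(d-1-m)+(d-1-n)+mn=2d-2+(m-1)(n-1),$$
a contradiction. Thus every row is joined to every column by a path of length one or three in $G$.

(2) The matrices in question form the cycle space of $G$. It is spanned by the matrices with alternating entries $\pm1$ along a cycle of $G$. Suppose that one of these is not in $\mathcal R(G)$, and choose a shortest such cycle. Its length is $2k$, with $3\leq k\leq d$.

A chord would express this cycle as a sum of two shorter ones. So there is no chord, which accounts for $k(k-2)$ positions of $S$. Next, a vertex outside the cycle has at most two neighbours on it. Indeed, three neighbours would cut the cycle into three arcs of length at most $2k-4$. Closing these arcs through the vertex would express the cycle as a sum of three shorter ones. Each of the $2d-2k$ outside vertices thus accounts for at least $k-2$ further positions of $S$. Altogether,
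$$|S|\geq(k-2)(2d-k)=2d-3+(k-3)(2d-k-1)\geq2d-3,$$
a contradiction.
\end{proof}

\begin{proposition}\label{prop:few}
Let $d\geq3$ and $s\geq3d^2$. If at most $2d-4$ entries of $B\in\mathsf B_d$ are smaller than $3d/s$, then $B\in\mathsf O_{d,s}$.
\end{proposition}

\begin{proof}
Let $S$ be the set of positions of these entries, and let $G$ be its complement. Since $s\geq3d^2$, the set $S$ contains no line. For each position of $S$, subtract from $sB-sI_d$ a multiple of the rectangle given by Lemma \ref{lem:graph}(1), so as to cancel that entry. By Lemma \ref{lem:graph}(2) the remainder lies in $\mathcal R(G)$. It is therefore a sum of two-row matrices supported in $G$, one for each pair of rows.

We obtain a decomposition of $sB$ as in Proposition \ref{prop:build}, with $n_{ij}\leq1$ on $S$ and $n_{ij}\leq(2d-4)+(d-1)<3d$ on $G$. Hence $sB$ is a real profile.
\end{proof}

\begin{theorem}\label{thm:volume}
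For every $d\geq3$ there are constants $c_d,C_d>0$ such that, for all $s\geq1$,
$$\frac{c_d}{s^{2d-3}}\leq\mathbb P(B\notin\mathsf U_{d,s})\leq\mathbb P(B\notin\mathsf O_{d,s})\leq\frac{C_d}{s^{2d-3}} .$$
For $d=3$ and all $s\geq1$,
$$\mathbb P(B\notin\mathsf U_{3,s})=\Big(1-\frac{8\pi^2}{105}\Big)\frac1{s^3}.$$
\end{theorem}

\begin{proof}
By Theorem \ref{thm:distance}, each $\mathsf U_{d,s}$ is a proper closed subset of $\mathsf B_d$, so its complement has positive probability. It is therefore enough to prove the two bounds for large $s$.

Given a spanning tree of the graph $[d]^2$, the entries outside the tree can be chosen freely, and the line sums then determine the remaining entries. The former thus serve as affine coordinates, in which $\mathbb P$ has constant density on $\mathsf B_d$. Any set of positions whose complement is connected can be included among such coordinates.

\emph{Upper bound.} Let $s\geq3d^2$ and $B\notin\mathsf O_{d,s}$. By Proposition \ref{prop:few}, there is a set $S$ of exactly $2d-3$ positions on which $B_{ij}<3d/s$. It contains no line, so its complement is connected by Lemma \ref{lem:graph}(1). For a given $S$, we have confined $2d-3$ coordinates to $[0,3d/s]$, while the others lie in $[0,1]$. This event has probability $O(s^{-(2d-3)})$, and the number of sets $S$ depends only on $d$.

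\emph{Lower bound.} Take $S_0$ and $B^{(1/2)}$ from Example \ref{ex:face}. The complement of $S_0\cup\{(1,2)\}$ contains $(1,1)$, $(2,2)$ and all the positions $(i,1),(i,j),(2,j)$ with $i,j\geq3$, so it is connected. Choose coordinates which include $B_{12}$ and the entries in $S_0$.

The matrix $B^{(1/2)}$ is positive outside $S_0$. Hence, for some $\rho>0$ depending only on $d$, the polytope $\mathsf B_d$ contains the following box: the coordinates in $S_0$ range over $[0,\rho]$, and the others stay within $\rho$ of their values at $B^{(1/2)}$. Inside this box impose the conditions
$$sB_{ij}\leq\frac1{100d}\quad\text{for }(i,j)\in S_0,\qquad\frac13\leq\{sB_{12}\}\leq\frac23 .$$
As $s\to\infty$, the second condition retains a proportion tending to $1/3$ of the range of $B_{12}$. For large $s$, the resulting set thus has probability at least a positive constant times $s^{-(2d-3)}$. On this set, the quantities of Proposition \ref{prop:ineq} for $M=sB$ satisfy $a,b,c\leq0.01$ and $f,g>0.3$. So $fg>\psi(a,b,c)$, and $B\notin\mathsf U_{d,s}$.

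\emph{The case $d=3$.} By Theorem \ref{thm:three} and Lemma \ref{lem:disjoint}, the set $s(\mathsf B_3\setminus\mathsf U_{3,s})$ is a disjoint union of $s$ translates of each of the six holes that partition $\mathsf B_3\setminus\mathsf U_3$. Since $\dim\mathsf B_3=4$,
$$s^4\,\mathbb P(B\notin\mathsf U_{3,s})=s\,\mathbb P(B\notin\mathsf U_3).$$
Finally, $\mathbb P(B\in\mathsf U_3)=8\pi^2/105$ by \cite[Eq.~(32)]{DZ}.
\end{proof}

\begin{thebibliography}{GNVW12}

\bibitem[AYP79]{AP}
Y.-H. Au-Yeung and Y.-T. Poon, \emph{$3\times3$ orthostochastic matrices and the convexity of generalized numerical ranges}, Linear Algebra Appl. \textbf{27} (1979), 69--79.

\bibitem[BEK+05]{BEKTZ}
I. Bengtsson, \AA. Ericsson, M. Ku\'s, W. Tadej and K. \.Zyczkowski, \emph{Birkhoff's polytope and unistochastic matrices, $N=3$ and $N=4$}, Comm. Math. Phys. \textbf{259} (2005), 307--324.

\bibitem[D\.Z09]{DZ}
C. Dunkl and K. \.Zyczkowski, \emph{Volume of the set of unistochastic matrices of order 3 and the mean Jarlskog invariant}, J. Math. Phys. \textbf{50} (2009), 123521; arXiv:0909.0116.

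\bibitem[GNVW12]{GNVW}
D. Gross, V. Nesme, H. Vogts and R. F. Werner, \emph{Index theory of one dimensional quantum walks and cellular automata}, Comm. Math. Phys. \textbf{310} (2012), 419--454.

\bibitem[HK56]{HK}
A. J. Hoffman and J. B. Kruskal, \emph{Integral boundary points of convex polyhedra}, in: Linear Inequalities and Related Systems, Princeton University Press, 1956, 223--246.

\bibitem[Hor54]{Horn}
A. Horn, \emph{Doubly stochastic matrices and the diagonal of a rotation matrix}, Amer. J. Math. \textbf{76} (1954), 620--630.

\bibitem[Kit06]{Kit}
A. Kitaev, \emph{Anyons in an exactly solved model and beyond}, Ann. Physics \textbf{321} (2006), 2--111.

\bibitem[KZ17]{KZ}
A. S. Kocherova and I. Yu. Zhdanovskiy, \emph{On the algebra generated by projectors with commutator relation}, Lobachevskii J. Math. \textbf{38} (2017).

\bibitem[NOS23]{NOS}
I. Nechita, Z. Ouyang and A. Szczepanek, \emph{Generalized unistochastic matrices}, arXiv:2310.03436 (2023).

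\bibitem[SAP\.Z21]{SAPZ}
F. Shahbeigi, D. Amaro-Alcal\'a, Z. Pucha{\l}a and K. \.Zyczkowski, \emph{Log-convex set of Lindblad semigroups acting on $N$-level system}, J. Math. Phys. \textbf{62} (2021), 072105.

\bibitem[Sch25]{Sch}
B. Sch\"afer, \emph{Classification of certain $C^*$-algebras generated by two partitions of unity}, arXiv:2509.01309 (2025).

\bibitem[SM18]{SM}
J. Scharlau and M. P. M\"uller, \emph{Quantum Horn's lemma, finite heat baths, and the third law of thermodynamics}, Quantum \textbf{2} (2018), 54.

\end{thebibliography}

\end{document}
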